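# On the equivariance of best risk unbiased predictors without uniqueness

Claude

*Autonomous unpublished manuscript*

**Abstract** A uniformly best risk unbiased predictor is known to be almost equivariant if it is unique. This paper determines when uniqueness can be dropped. Fix a second countable locally compact group and a continuous loss of moderate growth that vanishes only at correct predictions. We prove that existence of a best risk unbiased predictor always implies existence of an equivariant one if and only if the group is amenable or the loss has a midpoint property, which is a form of bias–variance decomposition. If randomization is not allowed, the midpoint property is necessary and sufficient for every nontrivial group. Our positive results give exact equivariance outside one invariant null set and allow data dependent decision spaces and losses. In particular, uniqueness can be dropped for all groups under squared error, exactly for amenable groups under absolute error, and exactly for compact groups under hyperbolic cosine loss.

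**Keywords** Amenable group · Bregman divergence · Minimum risk · Randomized predictor · Risk unbiased

## 1 Introduction

Suppose an unobserved quantity $Y$ is to be predicted from data $X$, the joint distribution of $(X,Y)$ being known up to a parameter $\theta$. Since no predictor usually minimizes the risk at every $\theta$, one restricts the competition. Two classical restrictions are risk unbiasedness and equivariance, and it is natural to ask whether optimality under the first is compatible with the second.

Lehmann (1951) proved that a uniformly best risk unbiased decision rule is almost equivariant, provided it is unique; see also Rukhin and Plachky (1999). Takada (1981) connected the two criteria for prediction in location and scale families, and Nayak and Qin (2010) developed risk unbiasedness for general prediction problems. Zhou and Nayak (2015, Theorem 4) extended Lehmann's theorem to prediction with data dependent decision spaces and losses. Their proof shows that the group permutes the best predictors, and so it yields a fixed point only when there is just one of them.

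Two other lines of work suggest substitutes for uniqueness. One is the Hunt–Stein method of averaging over an amenable group (Kiefer 1957; Bondar and Milnes 1981), which Orbanz (2024) formulates for general invariant compact convex sets. It does not apply directly here, because for an unbounded loss a limit of risk unbiased predictors need not be risk unbiased. The other concerns special losses. Klebanov (1975) studied Rao–Blackwell theorems for risk unbiased estimators. Kamatsuka and Watanabe (2026) gave such a theorem for Bregman losses, with uniqueness under completeness, and Heskes (2025) characterized these losses, up to a change of variables, by their bias–variance decompositions.

Our goal is to show that these two mechanisms both work and that there is no third. For a given group and a given loss $\ell(d,y)$ of moderate growth, uniqueness can be dropped in all problems if and only if the group is amenable or the loss has a Bregman type midpoint property. The main work lies in the necessity, for which we know of no earlier result. For every nonamenable group and every such loss without the midpoint property, we construct a problem in which a uniformly best risk unbiased predictor exists, but requiring equivariance as well multiplies the risk by an arbitrarily large factor. If the decision space is not compact, no equivariant predictor in that problem is risk unbiased at all.

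We describe the framework in Sect. 2. In Sect. 3, we strengthen the theorem of Zhou and Nayak in both its hypothesis and its conclusion. Section 4 develops the constructions needed for the converse. Section 5 gives the necessary and sufficient conditions and shows that the growth restriction cannot be removed. Section 6 contains some final remarks.

## 2 Equivariance and risk unbiasedness in prediction

### 2.1 Formalization of the problem

We use the setup of Zhou and Nayak (2015). After observing $x\in\mathcal X$, one takes a decision $d\in\mathcal D_x$ and incurs a loss $L(d,y,x,\theta)\ge0$. A group $G$ of transformations $g(x,y)=(h_g(x),k_g(x,y))$ preserves the model. We write $gx$ for $h_g(x)$ and $g\theta$ for the induced transformation of the parameter. The loss is invariant, that is,
$$L(\varphi_{g|x}(d),k_g(x,y),gx,g\theta)=L(d,y,x,\theta),$$
where the bijections $\varphi_{g|x}:\mathcal D_x\to\mathcal D_{gx}$ satisfy
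$$\varphi_{gg'|x}=\varphi_{g|g'x}\circ\varphi_{g'|x}.\tag{1}$$
That paper sets measurability aside, but we need to be explicit about it.

**Assumption 1** The sample spaces are standard Borel. The sets $\mathcal D_x$ are nonempty closed subsets of a space $D$, and $\{(x,d):d\in\mathcal D_x\}$ is Borel. Both $D$ and the topological group $G$ are locally compact, second countable and Hausdorff. The actions of $G$ on the sample spaces are jointly Borel, and $\varphi_{g|x}(d)$ is jointly Borel and continuous in $d$. The marginal distributions $P_\theta$ of $X$ are distinct and dominated by a $\sigma$-finite measure.

By Halmos and Savage (1949), some probability measure $\lambda$ has exactly the null sets common to all $P_\theta$. The term "a.e." on $\mathcal X$ refers to $\lambda$. Using conditional distributions specified with the model, let
$$L_1(d,x,\theta)=E[L(d,Y,x,\theta)\mid x,\theta].$$

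**Assumption 2** $L_1$ is finite and Borel in $(d,x)$. For each $g$ and $\theta$, and a.e. $x$,
$$L_1(\varphi_{g|x}(d),gx,g\theta)=L_1(d,x,\theta)\quad\text{for all }d\in\mathcal D_x.\tag{2}$$

Invariance of the problem already gives (2) for $P_\theta$-almost all $x$. Thus (2) only concerns the choice of versions, and it is automatic if the $P_\theta$ are mutually absolutely continuous.

A *predictor* is a Markov kernel $\delta$ that assigns to each $x$ a probability measure $\delta(x)$ on $\mathcal D_x$. It is *nonrandomized* if these measures are point masses. When a measure is substituted for $d$ in a real function, as in $L_1(\delta(x),x,\theta)$, we mean the integral with respect to that measure. Put
$$R(\delta;\theta,\theta')=E_\theta L_1(\delta(X),X,\theta'),\qquad R(\delta,\theta)=R(\delta;\theta,\theta).$$

**Definition 1** A predictor $\delta$ with finite risk is *risk unbiased* if
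$$R(\delta,\theta)\le R(\delta;\theta,\theta')\quad\text{for all }\theta,\theta'.\tag{3}$$
Let $\mathcal U$ be the class of these predictors and $\mathcal U_0$ the class of its nonrandomized members. A member of a class is *best* in that class if it minimizes the risk over the class at every $\theta$.

The earlier papers also require $\min_dL_1(d,x,\theta)$ to be free of $\theta$. Our positive results do not need this, and all our examples satisfy it.

### 2.2 Transformations of predictors

Write $\varphi_{g|x}\nu$ for the image of a measure $\nu$ under $\varphi_{g|x}$, and consider the relation
$$\delta(gx)=\varphi_{g|x}\delta(x).\tag{4}$$

**Definition 2** A predictor is *almost equivariant* if for each $g$, (4) holds for a.e. $x$. It is *strictly equivariant* if (4) holds for all $g$ and all $x$ in one invariant Borel set whose complement is null.

**Example 1** Let $X_1,X_2$ be independent Bernoulli$(\theta)$, where $0<\theta<1$ and $\theta\ne1/2$. Predict $Y=I(\theta>1/2)$ under zero–one loss, and let $G$ permute the observations. Let $a_j$ be the probability of predicting 1 given $X_1+X_2=j$. Risk unbiasedness means that the error probability never exceeds $1/2$, which by continuity forces $a_0+2a_1+a_2=2$. The probability of predicting 1 is then
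$$2\theta(1-\theta)+(2\theta-1)\{a_2\theta-a_0(1-\theta)\}.$$
So the best predictors are those with $(a_0,a_1,a_2)=(0,1/2,1)$. Both $X_1$ and $X_2$ are best, and neither is equivariant. There is an equivariant best predictor, but it must be randomized.

For $g\in G$ and a probability measure $\xi$ on $G$, define
$$\delta_g(x)=\varphi_{g^{-1}|gx}\delta(gx),\qquad \delta_\xi(x)=\int\delta_g(x)\,\xi(dg).$$
Then $\delta$ is almost equivariant if and only if $\delta_g=\delta$ a.e. for each $g$. Let $\xi g$ be the image of $\xi$ under right multiplication by $g$. From (1),
$$\delta_{g'}(gx)=\varphi_{g|x}\delta_{g'g}(x),\qquad \delta_\xi(gx)=\varphi_{g|x}\delta_{\xi g}(x).\tag{5}$$

The group $G$ is *amenable* if there are probability measures $\xi_n$ on $G$ such that, in total variation norm,
$$\|\xi_ng-\xi_n\|\to0\quad\text{for every }g\in G.\tag{6}$$
See Bondar and Milnes (1981) for equivalent definitions. Compact, translation, location-scale and triangular groups are amenable, while $GL(p,\mathbb R)$ is not for $p\ge2$.

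Throughout, $\mu$ is a probability measure on $G$ whose density $\psi$ with respect to left Haar measure is continuous and positive, with a unique maximum at the identity. Such a density exists because $G$ is metrizable and $\sigma$-compact.

The next lemma is the argument of Lehmann (1951) and Zhou and Nayak (2015). The one after it adapts a standard argument for tests (Lehmann and Romano 2005, Sect. 6.5).

**Lemma 1** *For all $g,\theta,\theta'$,*
$$R(\delta_g;\theta,\theta')=R(\delta;g\theta,g\theta').\tag{7}$$
*If $\delta$ is best in $\mathcal U$ or in $\mathcal U_0$, then so is each $\delta_g$, and $R(\delta,g\theta)=R(\delta,\theta)$.*

*Proof* By (1) and (2), $L_1(\delta_g(x),x,\theta')=L_1(\delta(gx),gx,g\theta')$ a.e. Since $gX\sim P_{g\theta}$ when $X\sim P_\theta$, this gives (7). Hence $\delta\mapsto\delta_g$ preserves both classes. If $\delta$ is best, then $R(\delta,\theta)\le R(\delta_g,\theta)=R(\delta,g\theta)$. Replacing $(g,\theta)$ by $(g^{-1},g\theta)$ gives equality. □

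**Lemma 2** *An almost equivariant predictor $\delta$ equals a.e. a strictly equivariant predictor, which can be taken nonrandomized if $\delta$ is.*

*Proof* Let $\mathcal X_0$ be the set of $x$ for which $g'\mapsto\delta_{g'}(x)$ is $\mu$-a.e. constant. The constant is necessarily $\delta_\mu(x)$. By Fubini's theorem, $\mathcal X_0$ is Borel, its complement is null, and $\delta_\mu=\delta$ a.e. If $x\in\mathcal X_0$ and $g\in G$, then (5) gives $\delta_{g'}(gx)=\varphi_{g|x}\delta_\mu(x)$ for $\mu$-a.e. $g'$. Thus $gx\in\mathcal X_0$, and $\delta_\mu$ satisfies (4). Use $\delta_\mu$ on $\mathcal X_0$ and $\delta$ elsewhere. □

### 2.3 Loss functions

**Definition 3** The loss has the *midpoint property* if there are Borel functions $b\in\mathcal D_x$ and $v\ge0$ of $(x,d_0,d_1)$, with $v>0$ whenever $d_0\ne d_1$, such that
$$\tfrac12\{L(d_0,y,x,\theta)+L(d_1,y,x,\theta)\}=L(b,y,x,\theta)+v\quad\text{for all }y,\theta.\tag{8}$$

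On a convex decision space, squared error has this property with $b=(d_0+d_1)/2$. So does every Bregman loss $F(d)-F(y)-\nabla F(y)\cdot(d-y)$ with $F$ strictly convex. The linex loss $e^{d-y}-(d-y)-1$ has it with $e^b=(e^{d_0}+e^{d_1})/2$.

**Definition 4** A problem is *moderate* if each $L_1(\cdot,x,\theta)$ is continuous with compact sublevel sets, and for all $\theta,\theta'$ and $\epsilon>0$ there is $C<\infty$ such that
$$L_1(d,x,\theta')\le(1+\epsilon)L_1(d,x,\theta)+C\{1+L_1(b,x,\theta)+L_1(b,x,\theta')\}\tag{9}$$
for all $x$ and all $b,d\in\mathcal D_x$.

To discuss necessity, we must fix the loss while the model varies. By a *divergence* we mean a continuous function $\ell:D\times D\to[0,\infty)$ that vanishes exactly on the diagonal and for which each $\ell(\cdot,y)$ has compact sublevel sets. A *$(G,\ell)$-problem* is a $G$-invariant problem satisfying Assumptions 1 and 2, in which $Y$ takes values in $D$, $\mathcal D_x=D$ and $L=\ell(d,y)$. We call $\ell$ *moderate* if for each $\epsilon>0$ there is $C<\infty$ such that
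$$\ell(d,y')\le(1+\epsilon)\ell(d,y)+C\{1+\ell(b,y)+\ell(b,y')\}\quad\text{for all }b,d,y,y'.\tag{10}$$

Every divergence on a compact space is moderate. On Euclidean space, the inequality $|d-y'|\le|d-y|+|b-y|+|b-y'|$ shows that $|d-y|^p$ is moderate for every $p>0$. Quantile and Huber losses are moderate because they are Lipschitz and grow linearly.

**Lemma 3** *If $\ell$ is a moderate divergence, then every $(G,\ell)$-problem is moderate.*

*Proof* To get (9), integrate (10) in $y$ and $y'$ with respect to the conditional distributions of $Y$ under $\theta$ and $\theta'$. Taking $y=b$ in (10) gives an integrable bound for $\ell(d,Y)$ that is uniform over compact sets of $d$, so $L_1$ is continuous in $d$. By Fatou's lemma, $L_1\to\infty$ as $d$ leaves every compact set. □

## 3 Optimality and equivariance without uniqueness

We first prove a Hunt–Stein theorem within the class $\mathcal U$. The averaging is classical. The additional point is that (9) preserves the constraints (3) in the limit.

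**Proposition 1** *Suppose $G$ is compact, or $G$ is amenable and the problem is moderate. Let $\delta\in\mathcal U$ satisfy $\bar R(\theta):=\sup_gR(\delta,g\theta)<\infty$ for all $\theta$. Then there is a strictly equivariant $\delta^\circ\in\mathcal U$ with $R(\delta^\circ,\theta)\le\bar R(\theta)$ for all $\theta$.*

*Proof* By (7) and Fubini's theorem, every $\delta_\xi$ belongs to $\mathcal U$ and has risk at most $\bar R$. If $G$ is compact, take $\xi$ to be the Haar probability measure and use (5).

In the other case, take $\xi_n$ as in (6) and write $\delta_n=\delta_{\xi_n}$. Let $\bar D=D\cup\{\infty\}$ be the one-point compactification, and let $(f_j)$ be dense in the unit ball of $C(\bar D)$. The maps $x\mapsto(2^{-j}f_j(\delta_n(x)))_{j\ge1}$ form a bounded sequence in the Hilbert space $L^2(\lambda;l^2)$. By weak compactness and Mazur's lemma, suitable convex combinations of the tails of this sequence converge in norm, and hence a.e. along a subsequence. The same convex combinations of the $\xi_n$ still satisfy (6). We may therefore assume that $\delta_n(x)$ converges weakly on $\bar D$ for a.e. $x$.

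Let $\mathcal X_0$ be the Borel set where the limit exists and gives no mass to $\infty$. For each $\theta$, Fatou's lemma gives $\liminf L_1(\delta_n(x),x,\theta)<\infty$ for $P_\theta$-almost all $x$. Since sublevel sets are compact, a subsequence of $\delta_n(x)$ is then tight in $D$. Hence the complement of $\mathcal X_0$ is null. Let $\delta^\circ$ be the limit on $\mathcal X_0$ and $\delta$ elsewhere. As $\mathcal D_x$ is closed, $\delta_n(x)\to\delta^\circ(x)$ weakly on $\mathcal D_x$ for $x\in\mathcal X_0$.

For $x\in\mathcal X_0$ and $g\in G$, (6) shows that $\delta_{\xi_ng}(x)$ also converges to $\delta^\circ(x)$. By (5) and continuity of $\varphi_{g|x}$, we get $\delta_n(gx)\to\varphi_{g|x}\delta^\circ(x)$. Thus $\mathcal X_0$ is invariant and $\delta^\circ$ is strictly equivariant.

If $\chi(d,x)\ge0$ is Borel and continuous in $d$, weak convergence and Fatou's lemma give
$$E_\theta\chi(\delta^\circ(X),X)\le\liminf_nE_\theta\chi(\delta_n(X),X).\tag{11}$$
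In particular, $R(\delta^\circ,\theta)\le\bar R(\theta)$.

To verify (3), we may assume $R(\delta^\circ;\theta,\theta')<\infty$. Fix $\epsilon>0$ and integrate (9) in $b$ with respect to $\delta^\circ(x)$. This gives a $P_\theta$-integrable function $M$ such that, for $P_\theta$-almost all $x$,
$$\chi(d,x):=(1+\epsilon)L_1(d,x,\theta)+M(x)-L_1(d,x,\theta')\ge0.$$
Since $\delta_n$ satisfies (3), we have $E_\theta\chi(\delta_n(X),X)\le\epsilon\bar R(\theta)+E_\theta M$. Now (11) yields
$$R(\delta^\circ,\theta)-R(\delta^\circ;\theta,\theta')\le\epsilon\bar R(\theta).$$
Let $\epsilon\downarrow0$. □

**Theorem 1** *Let $\mathcal C$ be $\mathcal U$ or $\mathcal U_0$, and suppose $\delta$ is best in $\mathcal C$.*

(i) *If the loss has the midpoint property, then $\delta$ is the a.e. unique best member of $\mathcal C$. Whenever $\delta$ is a.e. unique, it equals a.e. a strictly equivariant member of $\mathcal C$.*

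(ii) *If $G$ is compact, or $G$ is amenable and the problem is moderate, then some strictly equivariant $\delta^\circ\in\mathcal U$ satisfies $R(\delta^\circ,\theta)\le R(\delta,\theta)$ for all $\theta$. In particular, if $\mathcal C=\mathcal U$, then $\delta^\circ$ is also best.*

*Proof* (i) Let $\delta'$ also be best. Given $x$, draw $d_0$ and $d_1$ independently from $\delta(x)$ and $\delta'(x)$, and predict $b(x,d_0,d_1)$. The resulting predictor $\delta''$ is nonrandomized if $\delta$ and $\delta'$ are. By (8),
$$\tfrac12\{R(\delta;\theta,\theta')+R(\delta';\theta,\theta')\}=R(\delta'';\theta,\theta')+E_\theta v.$$
The last term does not depend on $\theta'$, and taking $\theta'=\theta$ shows that it is finite. Hence $\delta''\in\mathcal C$, and optimality forces $E_\theta v=0$ for all $\theta$. So for a.e. $x$ the two independent draws coincide almost surely, which means that $\delta(x)$ and $\delta'(x)$ are the same point mass. The second assertion follows from Lemmas 1 and 2.

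(ii) By Lemma 1, $\bar R(\theta)=R(\delta,\theta)$. Apply Proposition 1. □

## 4 Construction of examples

The converse has three ingredients. We show that a loss without the midpoint property has a tie between two decisions. From a tie we build a discrete problem in which a prescribed randomization between those decisions is uniformly optimal. We then add a group action under which this randomization can be carried out, but not equivariantly.

### 4.1 Ties

An *affine combination* of a divergence $\ell$ is a finite sum $f(d)=\sum_j\alpha_j\ell(d,y_j)$ with real coefficients satisfying $\sum_j\alpha_j=1$. We say that $\ell$ has a *tie* if some affine combination attains its minimum over $D$ at two distinct points. The next lemma is modeled on the classical fact that a Euclidean set with unique nearest points is convex; see Bauschke et al. (2009) for a Bregman version.

**Lemma 4** *A moderate divergence with no tie has the midpoint property.*

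*Proof* Fix $d_0,d_1,y_0\in D$, let $\nu$ be the average of the point masses at $d_0$ and $d_1$, and put $M=\ell(\nu,y_0)$. Given $y_1,\dots,y_k$, define $\Phi:D\to\mathbb R^k$ by
$$\Phi_j(d)=\ell(d,y_j)-\ell(d,y_0)-\{\ell(\nu,y_j)-\ell(\nu,y_0)\},$$
and let
$$H(s)=\inf_d\{\ell(d,y_0)+s\cdot\Phi(d)\},\qquad s\in\mathbb R^k.$$
Then $H(0)=0$. Integrating the expression in braces with respect to $\nu$ shows that $H\le M$.

By (10), for each $\epsilon>0$ we have $|\Phi(d)|\le\epsilon\ell(d,y_0)+C_\epsilon$. So the infimum is attained, and the minimizers lie in a fixed compact set as $s$ ranges over a bounded set. The function being minimized is an affine combination plus a constant. Its minimizer $b(s)$ is therefore unique, and hence continuous in $s$. The inequalities
$$(s'-s)\cdot\Phi(b(s'))\le H(s')-H(s)\le(s'-s)\cdot\Phi(b(s))$$
show that $H$ is differentiable with gradient $\Phi(b(s))$.

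Let $s_n$ maximize $H(s)-|s|^2/(2n)$. Then $|s_n|^2\le2nM$ and $\Phi(b(s_n))=s_n/n\to0$. Also,
$$\ell(b(s_n),y_0)=H(s_n)-|s_n|^2/n\le M.$$
Thus $\Phi$ has a zero in the compact set $\{d:\ell(d,y_0)\le M\}$. This set does not depend on $y_1,\dots,y_k$. By the finite intersection property, there are a point $b$ and a constant $v$ with $\ell(\nu,y)=\ell(b,y)+v$ for all $y$.

Setting $y=b$ gives $v=\ell(\nu,b)$, which is positive if $d_0\ne d_1$. Finally, $b$ is the unique minimizer of $\ell(\nu,\cdot)$. As a function of $(d_0,d_1)$ it has a closed graph, so $b$ and $v$ are Borel. □

### 4.2 A discrete problem

Let $\ell$ be a divergence with a tie. Let $f$ be an affine combination with at least two minimizers, and let $\kappa$ be its minimum, which may be negative. Fix any two finitely supported probability measures $\nu_0^*,\nu_1^*$ on the set of minimizers.

Choose distinct $y_1,y_2\in D$. Let $a$ minimize $\frac12\{\ell(\cdot,y_1)+\ell(\cdot,y_2)\}$, with minimum $\kappa_0>0$. Choose $a'\ne a$ and put $\tau=\ell(a,a')>0$. Let $T$ be a countable dense subset of $D$ containing $a,a',y_1,y_2$ and the points that define $f$. For $i\ge2$, let $\nu_i^*$ be the point mass at $a$.

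We shall specify a countable set $\Omega$ and, for each $\omega\in\Omega$, a strictly positive probability vector $p_\omega$ on $\{0,1,2,\dots\}$ and values $m_\omega(i)\in T$ with $m_\omega(0)=m_\omega(1)$. For a sequence $\nu=(\nu_i)_{i\ge0}$ of probability measures on $D$, put
$$r(\nu;\omega,\omega')=\sum_ip_\omega(i)\,\ell(\nu_i,m_{\omega'}(i)),\qquad r(\nu,\omega)=r(\nu;\omega,\omega).$$
Call $\nu$ *unbiased* if $r(\nu,\omega)$ is finite and at most $r(\nu;\omega,\omega')$ for all $\omega,\omega'$. Write $r^*_\omega=r(\nu^*,\omega)$.

**Lemma 5** *For every $K\ge1$, these objects can be chosen so that the following hold.*

(i) *The sequence $(p_\omega(i))_{i\ge2}$ determines $\omega$, and $\nu^*$ is unbiased.*

(ii) *If $\nu$ is unbiased, there are real numbers $c$ and $C_i$ such that*
$$\ell(\nu_i,t)=c\,\ell(\nu_i^*,t)+C_i\quad\text{for all }t\in T,\ i\ne2.\tag{12}$$

(iii) *For such $\nu$ and every $\omega$, $r(\nu,\omega)\ge r^*_\omega$, with strict inequality if $c\ne1$. If $c=1$, then $C_0\ge0$. If $c=0$, then $r(\nu,\omega)>Kr^*_\omega$.*

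*Proof* Let $e_i$ denote the unit vectors. Enumerate as $(q_n,t_n)$, $n\ge1$, all pairs $(q,t)$ in which $t\in T$ and $q$ is one of
$$e_0+e_1,\qquad e_0+2e_1,\qquad e_j\ \ (j\ge3).$$
Choose pairwise disjoint two-point sets $B_n\subset\{3,4,\dots\}$, with $B_n$ disjoint from the support of $q_n$. Put
$$\beta_n=\tau^{-1}\sum_iq_n(i)\{\ell(\nu_i^*,t_n)-\ell(\nu_i^*,a)\}.$$
Let $\Omega=\{(n,+),(n,-):n\ge1\}$. For each $n$, define weights and values as follows.

| Index $i$ | Weight $w(i)$ | $m_{(n,+)}(i)$ | $m_{(n,-)}(i)$ |
|---|---|---|---|
| $q_n(i)>0$ | $q_n(i)$ | $t_n$ | $a$ |
| $i=2$, if $\beta_n>0$ | $\beta_n$ | $a$ | $a'$ |
| $i=2$, if $\beta_n<0$ | $-\beta_n$ | $a'$ | $a$ |
| $i\in B_n$ | $N$ | $a$ | $a$ |
| all other $i$ | $2^{-i}$ | $a'$ | $a'$ |

Then increase the weight of one index $j\ge3$ in the last row, if necessary, so that $w(j)\tau>\{w(0)+w(1)\}\kappa$. Let $p_{(n,\pm)}$ be $w$ normalized, with $N=N_n^\pm$, and put $\pi_\omega=p_\omega(0)+p_\omega(1)$.

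The choice of $w(j)$ ensures $r^*_\omega>\pi_\omega\kappa$ for every $N$. As $N\to\infty$, both $r^*_\omega$ and $\pi_\omega$ tend to 0, and the probability of each point of $B_n$ increases strictly to $1/2$. So we can choose distinct $N_n^+$ and $N_n^-$ such that, for $\omega=(n,\pm)$,
$$\begin{gathered}p_\omega(i)>1/3\ \ (i\in B_n),\qquad r^*_\omega<\tau/3,\\ 0<r^*_\omega-\pi_\omega\kappa<\kappa_0/2,\qquad Kr^*_\omega<\pi_\omega\kappa+\kappa_0/2.\end{gathered}\tag{13}$$

For either $\omega=(n,\pm)$, the difference $r(\nu;\omega,(n,+))-r(\nu;\omega,(n,-))$, when its terms are finite, is a positive multiple of
$$\sum_iq_n(i)\{\ell(\nu_i,t_n)-\ell(\nu_i,a)\}-\beta_n\{\ell(\nu_2,a')-\ell(\nu_2,a)\}.\tag{14}$$

(i) The two indices with probability above $1/3$ identify $n$, and their probability identifies the sign. For $\nu=\nu^*$, (14) vanishes, which settles the comparisons between $(n,+)$ and $(n,-)$. Now let $\omega=(n,\pm)$ and let $\omega'$ have first component $n'\ne n$. The set $B_{n'}$ misses $B_n$, and the support of $q_{n'}$ contains at most one point of $B_n$. So $m_{\omega'}(i)=a'$ for some $i\in B_n$, and $r(\nu^*;\omega,\omega')\ge\tau/3>r^*_\omega$.

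(ii) Let $\nu$ be unbiased. The numbers $\ell(\nu_i,t)$ for $i\ne2$ and $t\in T$ are finite, as are $\ell(\nu_2,a)$ and $\ell(\nu_2,a')$, because each occurs with positive weight in some $r(\nu,\omega)$. Unbiasedness at $(n,+)$ makes (14) nonpositive, and unbiasedness at $(n,-)$ makes it nonnegative. With $c=\{\ell(\nu_2,a')-\ell(\nu_2,a)\}/\tau$, we obtain
$$\sum_iq(i)\{\ell(\nu_i,t)-\ell(\nu_i,a)\}=c\sum_iq(i)\{\ell(\nu_i^*,t)-\ell(\nu_i^*,a)\}$$
for every listed $q$ and every $t\in T$. The listed vectors span all $e_i$ with $i\ne2$, so (12) follows.

(iii) With $C_2=\ell(\nu_2,a)$, (12) also holds for $i=2$ and $t\in\{a,a'\}$, and these are the only values of $m_\omega(2)$. Hence
$$r(\nu,\omega)=c\,r^*_\omega+\sum_ip_\omega(i)C_i.$$
We bound the constants in three ways.

- Taking $t=a$ in (12) gives $C_i\ge0$ for $i\ge2$.
- Averaging (12) over $t=y_1,y_2$ gives $\kappa_0\le c\kappa_0+C_i$ for $i\ge3$.
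- Combining (12) with the coefficients of $f$ gives $\kappa\le f(\nu_i)=c\kappa+C_i$ for $i=0,1$.

Since $B_n$ has probability above $1/2$ under $\omega=(n,\pm)$, it follows that
$$r(\nu,\omega)-r^*_\omega\ge(c-1)(r^*_\omega-\pi_\omega\kappa)+\tfrac12\kappa_0\max(1-c,0).$$
By (13), the right side is zero for $c=1$ and positive otherwise. For $c=1$, the third bound gives $C_0\ge0$. For $c=0$, we get $r(\nu,\omega)\ge\pi_\omega\kappa+\kappa_0/2>Kr^*_\omega$. □

### 4.3 Adding a group action

Let $G$ act faithfully and measurably on a standard Borel space $\mathcal W$. Let $Q_0,Q_1$ be probability measures on $\mathcal W$ whose translates $\gamma Q_i$, $\gamma\in G$, are all mutually absolutely continuous. Under the parameter $(\gamma,\omega)$, draw $I\sim p_\omega$ and then $W\sim\gamma Q_{\min(I,1)}$, and set
$$J=\max(I,1),\qquad X=(W,J),\qquad Y=m_\omega(J).$$
Thus only $W$ carries information for distinguishing $I=0$ from $I=1$. The group acts on $W$ and $\gamma$, and it fixes $J$, $Y$, $\omega$ and the decisions. Here $L_1=\ell(d,m_\omega(j))$, which satisfies Assumption 2 and has minimum zero. The distributions of $X$ are mutually absolutely continuous.

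For a predictor $\delta$, let $\nu_i^\gamma$ be the distribution of its decision given $I=i$. This does not depend on $\omega$. Since $m_{\omega'}(0)=m_{\omega'}(1)$,
$$R(\delta;(\gamma,\omega),(\gamma',\omega'))=r(\nu^\gamma;\omega,\omega').\tag{15}$$
So $\delta\in\mathcal U$ if and only if every $\nu^\gamma$ is unbiased. By Lemma 5, $\delta$ is best in $\mathcal U$ if
$$\ell(\nu_i^\gamma,\cdot)=\ell(\nu_i^*,\cdot)\quad\text{for all }i\text{ and }\gamma.\tag{16}$$

Our main choice is $\mathcal W=G\times G\times[0,1]$, with $g(z,s,v)=(gz,s,v)$ and
$$Q_0=\text{law of }(U,S,V),\qquad Q_1=\text{law of }(US,S,V).\tag{17}$$
Here $U,S,V$ are independent, $U$ and $S$ have distribution $\mu$, and $V$ is uniform. All translates of these measures are equivalent to $Q_0$. The resulting model is identifiable. Indeed, the law of $J$ determines $\omega$. Given $J=2$, the statistic $zs^{-1}$ has density $\psi(\gamma^{-1}\,\cdot)$, whose unique mode is $\gamma$.

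Part (i) of the next lemma is a measure theoretic analog of the characterization of nonamenability by bounded flows (Block and Weinberger 1992).

**Lemma 6** *Let $Q_0,Q_1$ be given by* (17).

(i) *If $G$ is not amenable, there is a bounded Borel function $u(z,s)$ with $\int u\,d(\gamma Q_i)=i$ for all $\gamma$ and $i=0,1$.*

(ii) *If $G$ is not compact, there is a Borel function $u(z,s)\ge0$ with $\int u\,d(\gamma Q_i)=1+i$ for all $\gamma$ and $i=0,1$.*

(iii) *Every almost equivariant predictor has $\nu_0^\gamma=\nu_1^\gamma$ for all $\gamma$.*

*Proof* (i) We claim that for some $\epsilon>0$, every finite signed measure $\xi$ on $G$ satisfies
$$\iint\|\xi s-\xi s'\|\,\mu(ds)\mu(ds')\ge2\epsilon\|\xi\|.\tag{18}$$
Otherwise there are $\xi_n$ of norm one for which the integral is at most $2^{-n}$. Replacing $\xi_n$ by $|\xi_n|$ does not increase the integral, so we may take them to be probability measures. Then $\|\xi_nss'^{-1}-\xi_n\|\to0$ for almost all $(s,s')$. The set $\{g:\|\xi_ng-\xi_n\|\to0\}$ is thus a subgroup with Haar null complement. It must be $G$, since any other coset would also have null complement. This gives (6), a contradiction.

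Ignore the coordinate $v$. For finitely supported signed measures $\alpha,\beta$ on $G$, put
$$\Lambda=\sum_\gamma\{\alpha(\gamma)\,\gamma Q_0+\beta(\gamma)\,\gamma Q_1\},\qquad\xi=\beta*\mu.$$
Conditioning on $S$, and then using the triangle inequality and (18), we get
$$\|\Lambda\|=\int\|\alpha*\mu+\xi s\|\,\mu(ds)\ge\tfrac12\iint\|\xi s-\xi s'\|\,\mu(ds)\mu(ds')\ge\epsilon\|\xi\|\ge\epsilon|\beta(G)|.$$
Hence $\Lambda\mapsto\beta(G)$ is a well-defined bounded linear functional on a subspace of $L^1(\mu\otimes\mu)$. By the Hahn–Banach theorem, it is integration against a bounded Borel function $u$.

(ii) Let $ds$ denote left Haar measure, and let $\Delta$ be the modular function, so that $\Delta(s)^{-1}ds$ is the image of $ds$ under inversion. This right Haar measure is infinite and $\sigma$-finite. It is atomless unless $G$ is discrete, in which case we take counting measure. So $G$ has a Borel partition $A_1,A_2,\dots$ into sets of right Haar measure one. Define
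$$u(z,s)=\frac1{\psi(s)\Delta(z)}\sum_{n\ge1}1\{z\in A_{2n-1}\cup A_{2n},\ zs^{-1}\in A_n\}.$$
For $z\in A_{2n-1}\cup A_{2n}$, the substitution $s\mapsto s^{-1}$ gives
$$\int u(z,s)\,\mu(ds)=\int1\{zs\in A_n\}\Delta(zs)^{-1}ds=1.$$
For $z\in A_n$,
$$\int u(zs,s)\,\mu(ds)=\int1\{zs\in A_{2n-1}\cup A_{2n}\}\Delta(zs)^{-1}ds=2.$$
Now put $z=\gamma U$ and take expectations.

(iii) For Borel $B\subset D$, let $\chi(z,s,v)$ be the probability of a decision in $B$ when $J=1$. For each $g$, we have $\chi(gz,s,v)=\chi(z,s,v)$ a.e. By Fubini's theorem, $\chi(z,s,v)=\int\chi(z',s,v)\,\mu(dz')$ a.e. The pair $(s,v)$ has the same law under $\gamma Q_0$ and $\gamma Q_1$, so $\nu_0^\gamma(B)=\nu_1^\gamma(B)$. □

## 5 Necessary and sufficient conditions

We can now prove the converse of Theorem 1.

**Theorem 2** *Let $\ell$ be a moderate divergence without the midpoint property. In each of the following cases, there is a $(G,\ell)$-problem with mutually absolutely continuous $P_\theta$ and a nonrandomized predictor $\delta^*$ that is best in $\mathcal U$, and hence in $\mathcal U_0$, for which the stated conclusion holds.*

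(i) *Let $G$ be nonamenable and let $K\ge1$ be given. Every almost equivariant $\delta\in\mathcal U$ satisfies $R(\delta,\theta)>KR(\delta^*,\theta)$ for all $\theta$. If $D$ is not compact, no member of $\mathcal U$ is almost equivariant.*

(ii) *Let $G$ be nontrivial. Every almost equivariant $\delta\in\mathcal U_0$ satisfies $R(\delta,\theta)>R(\delta^*,\theta)$ for all $\theta$.*

*Proof* By Lemma 4, some affine combination has distinct minimizers $d_0,d_1$. We use the construction of Sect. 4, and in both cases $\delta^*$ predicts $a$ when $J\ge2$.

(i) Use (17), take $u$ from Lemma 6(i), and put $\eta=1/(2\sup|u|)\le1/2$. For $i=0,1$, let $\nu_i^*$ give mass $\frac12+i\eta$ to $d_1$ and the rest to $d_0$. When $J=1$, let $\delta^*$ predict $d_1$ if $v\le\frac12+\eta u(z,s)$, and $d_0$ otherwise. Then (16) holds, so $\delta^*$ is best.

Let $\delta\in\mathcal U$ be almost equivariant, and fix $\gamma$. Apply (12) to $\nu^\gamma$. By Lemma 6(iii),
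$$c\,\eta\,\{\ell(d_1,t)-\ell(d_0,t)\}$$
is constant on $T$, and hence on $D$. The expression in braces is positive at $t=d_0$ and negative at $t=d_1$. Thus $c=0$, and Lemma 5(iii) gives the risk inequality.

If $D$ is not compact, take $t_n\in T$ leaving every compact set. Substituting $(t,t,d,d)$ for $(d,y,y',b)$ in (10) gives $\ell(t,d)\le C\{1+\ell(d,t)\}$. Hence $\ell(d,t_n)\to\infty$ for each $d$, and $\ell(\nu_0^\gamma,t_n)\to\infty$ by Fatou's lemma. This contradicts (12) with $c=0$.

(ii) Take $Q_0=Q_1=Q$, where $Q$ is an invariant probability measure chosen as follows. If $G$ is compact, $Q$ is Haar measure on $\mathcal W=G$. Otherwise, $Q$ is the law of a Poisson process on $G$ with left Haar intensity. In both cases $G$ acts by left translation. Since $\gamma$ has no effect, the parameter is just $\omega$.

Every almost invariant event has $Q$-probability 0 or 1. For compact $G$ this follows from Fubini's theorem. In the Poisson case, approximate the event by one that depends on the points in a compact set, and translate that set to a disjoint one. Independence then shows that the probability equals its square.

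Choose a Borel set $A$ with $0<Q(A)<1$. Let $\nu_0^*=\nu_1^*$ give mass $Q(A)$ to $d_1$ and the rest to $d_0$. When $J=1$, let $\delta^*$ predict $d_1$ on $A$ and $d_0$ off $A$. Again (16) holds.

An almost equivariant $\delta\in\mathcal U_0$ is a.e. equal to a constant $b$ on $\{J=1\}$. If it had $c=1$, then (12) and $C_0\ge0$ would give $\ell(b,t)\ge\ell(\nu_0^*,t)$ on $T$. By continuity, $0\ge\ell(\nu_0^*,b)$, which is impossible because $\nu_0^*$ is not a point mass. So $c\ne1$, and Lemma 5(iii) applies. □

**Remark 1** The optimality of $\delta^*$ does not depend on the finite risk requirement in Definition 1. For any $\omega,\omega'$, the ratio $p_\omega/p_{\omega'}$ is bounded, and $m_\omega=m_{\omega'}$ off a finite set. By (10), if $r(\nu^\gamma,\omega)$ is finite for one $\omega$, it is finite for all. So a predictor that satisfies (3) but has some infinite risks cannot improve on $\delta^*$ anywhere.

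Say that *uniqueness can be dropped in $\mathcal U$* for the pair $(G,\ell)$ if, in every $(G,\ell)$-problem where $\mathcal U$ has a best member, some best member is almost equivariant. Define the same notion for $\mathcal U_0$. By Lemma 2, "almost" may be replaced by "strictly" in either definition. The following is our main result.

**Theorem 3** *Let $G$ be a second countable locally compact group.*

(i) *For a moderate divergence $\ell$, uniqueness can be dropped in $\mathcal U$ if and only if $G$ is amenable or $\ell$ has the midpoint property.*

(ii) *For a moderate divergence $\ell$, uniqueness can be dropped in $\mathcal U_0$ if and only if $G$ is trivial or $\ell$ has the midpoint property.*

(iii) *For $\ell(d,y)=\cosh(d-y)-1$ on $\mathbb R$, uniqueness can be dropped in $\mathcal U$ if and only if $G$ is compact.*

*Proof* Sufficiency follows from Theorem 1 and Lemma 3, the case of a trivial group being obvious. Necessity in (i) and (ii) is Theorem 2.

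For necessity in (iii), let $G$ be noncompact. We have
$$\cosh(d-1)+\cosh(d+1)-2\cosh(1)\cosh(d)=0,$$
and the coefficients have nonzero sum. Dividing by that sum shows that the constant $-1$ is an affine combination of $\ell$. Every real number minimizes it, so Lemma 5 applies to any finitely supported $\nu_0^*,\nu_1^*$. Let $\nu_i^*$ be uniform on $\{\pm\operatorname{arcosh}(2+i)\}$, so that
$$\ell(\nu_i^*,t)=(2+i)\cosh t-1,\qquad i=0,1.$$

Use (17) and take $u$ from Lemma 6(ii). Let $\delta^*$ predict $a$ when $J\ge2$. When $J=1$, let it predict $\pm\operatorname{arcosh}(1+u(z,s))$, with the positive sign if $v\le1/2$. Then (16) holds, so $\delta^*$ is best in $\mathcal U$.

If some $\delta\in\mathcal U$ were almost equivariant, Lemma 6(iii) and (12) would make $c\cosh t$ constant on $T$, so $c=0$. Then $\ell(\nu_0^\gamma,t)$ would be a finite constant on $T$, whereas it tends to infinity with $t$ by Fatou's lemma. Thus $\mathcal U$ has no almost equivariant member. □

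**Example 2** The midpoint property is easy to check for familiar divergences. For zero–one loss, the left side of (8) has two minimizers in $y$, while the right side has one. For quantile loss, the left side has two kinks and the right side has one. For a divergence $\rho(d-y)$ on $\mathbb R^k$ with $\rho$ even, take $d_0=-d_1$. By symmetry $b=0$, so (8) becomes
$$\rho(y+d_1)+\rho(y-d_1)=2\rho(y)+2\rho(d_1),$$
whose continuous solutions are the quadratic forms. Theorems 1 and 3 therefore give the following complete answers.

| Loss | Groups for which uniqueness can be dropped in $\mathcal U$ |
|---|---|
| Squared error, linex | All |
| $\lvert d-y\rvert^p$ with $0<p\ne2$, quantile, Huber, zero–one on a finite set of at least two points | Exactly the amenable groups |
| $\cosh(d-y)-1$ | Exactly the compact groups |

In particular, strict convexity of the loss is no substitute for uniqueness. The last row also shows that the growth condition in Proposition 1 cannot be omitted, even for $G=\mathbb Z$ or $G=\mathbb R$.

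## 6 Discussion

Under the regularity assumptions of Sect. 2, we replaced uniqueness in the theorem of Zhou and Nayak (2015) by conditions on the group or on the loss, and we obtained strict rather than almost equivariance. For moderate divergences these conditions are necessary and sufficient, and the randomization used in the amenable case cannot be avoided in general. Proposition 1 also applies when no uniformly best predictor exists. For instance, under its hypotheses a minimax member of $\mathcal U$ with bounded risk can always be chosen equivariant.

Our necessity results concern guarantees that hold for all models. A particular model with a nonamenable group may still have an equivariant best predictor, and conditions on the model that ensure this would be useful. We have also not classified all losses of faster growth. It remains open whether the three classes of groups in Example 2 are the only ones that can occur.
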